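# The price of swamping: optimal outlier detection with FDR control in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the outliers of a fixed-design Gaussian linear regression must be to be identified by a procedure whose false discovery rate (FDR) is controlled for every configuration of at most $s$ mean shifts. With $n$ observations, $p$ covariates and $m$ outliers, the squared critical magnitude, in noise units, is of order
$$\log(n/m)+\frac{ps}{m\,n^{3/2}}$$
for Gaussian and other incoherent designs. No design of rank $p$ does better. The second term is the cost of swamping: invisible shifts can make sound observations look like gross outliers to every procedure. This term becomes $ps^{3/2}/(mn^{7/4})$ when the noise level is unknown and $m\le n^{1/5}$, and $(k\log p)^2/(mn)$ for sufficiently sparse regression with $k$ active covariates. When it is negligible, the critical magnitude is asymptotically $\sqrt{2\log(n/m)}$. With a known noise level, our procedures control the FDR in finite samples for every design, whatever the size of the shifts.

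## 1. Introduction

Outliers in a regression are hard to locate because they move the fit. They can hide one another, which is called masking. They can also make a sound observation look aberrant, which is called swamping [16]. A common remedy gives each observation its own intercept and penalizes these intercepts [23, 26]. The estimation error of such methods is now well understood, including in high dimension [11, 22, 27, 28].

Much less is known about the reliability of the resulting list of outliers. Virouleau, Guilloux, Gaïffas and Bogdan [28] proposed to measure it by the FDR [4], and proved a guarantee for a procedure based on SLOPE [7]. Their guarantee is asymptotic. It requires the effective dimension to be $o(\sqrt n)$, and it requires every outlier to be large.

The last assumption cannot be checked, since small outliers leave no visible trace. It is therefore natural to ask for FDR control at all configurations, and for power at those with large outliers. This paper determines when both are possible. The magnitude assumption can be removed entirely. The restriction on the dimension reflects a real barrier, and we find the magnitude needed beyond it.

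## 2. Contributions of the paper

We observe
$$y=X\beta^\star+\mu^\star+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $X\in\mathbb R^{n\times p}$ is fixed, with rows $x_i^\top$. The parameters belong to
$$\Theta(k,s)=\{(\beta,\mu):|\beta|_0\le k,\ |\mu|_0\le s\},\qquad 1\le k\le p,\quad 1\le s\le n.$$
The case $k=p$ puts no constraint on $\beta^\star$. The set of outliers is $S^\star=\operatorname{supp}\mu^\star$. A procedure returns a set $\hat R\subset[n]=\{1,\dots,n\}$. Its false discovery proportion, FDR and power are
$$\mathrm{FDP}=\frac{|\hat R\setminus S^\star|}{|\hat R|\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP},\qquad \Pi=\mathbb E\frac{|\hat R\cap S^\star|}{|S^\star|}.$$

### 2.1. Related works

Theorem 4.1 of [28] gives $\limsup\mathrm{FDR}\le q$ and $\Pi\to1$ when all nonzero shifts exceed a multiple of $\sigma\sqrt{\log n}$ larger than $23$. It assumes $p\,(s\log(n/s)\vee p)=o(n)$ without sparsity, and $(s\log(n/s)\vee k\log(p/k))^2=o(n)$ with sparsity. The later works [11, 22, 27] concern the estimation of $\beta^\star$, as does [14], which allows covariate-dependent contamination.

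When $\beta^\star$ is known, the critical magnitude is $\sigma\sqrt{2\log(n/m)}$ [1, 2]. Multiple testing with an unknown common mean is studied in [10, 25]. In particular, Roquain and Verzelen [25] derive FDR lower bounds from indistinguishable mixtures, a scheme that we also follow.

The closest work to our lower bounds is that of Wang, Chai and Gao [29]. In the location model, they show that a confidence interval tolerating a constant fraction of mean shifts has length at least of order $n^{-1/4}$, or $n^{-1/8}$ if $\sigma$ is unknown. In that model such an uncertainty is negligible for outlier detection. In regression it can be concentrated on a few observations, where it can exceed the noise by a power of $n$.

### 2.2. Main contributions

Fix an FDR level $q$ and a power level $\pi$ with $0<2q<\pi<1$.

**Definition 2.1.** A procedure is *valid* if $\mathrm{FDR}\le q$ on $\Theta(k,s)$. For $1\le m\le s$, the *detection boundary* $M_m$ is the infimum of the numbers $M$ for which some valid procedure has $\Pi\ge\pi$ whenever
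$$|\beta^\star|_0\le k,\qquad |S^\star|=m,\qquad \min_{i\in S^\star}|\mu_i^\star|\ge M\sigma .$$
We write $\bar M_m$ when one procedure must meet both requirements for all $\sigma>0$. We write $M_{\{i\}}$ when $\sigma$ is known and power is required only for $S^\star=\{i\}$.

Our main result, Theorem 4.4, shows that the squared boundary is of order $\log(n/m)+\psi$, with $\psi$ as in Table 1.

**Table 1.** The price $\psi$, and the dimension up to which it is negligible for one outlier when $s\asymp n$.

| Setting | $\psi$ | $\psi\ll\log n$ if and only if |
|---|---|---|
| $k=p$, $\sigma$ known | $ps/(mn^{3/2})$ | $p\ll n^{1/2}\log n$ |
| $k=p$, $\sigma$ unknown, $m\le n^{1/5}$ | $ps^{3/2}/(mn^{7/4})$ | $p\ll n^{1/4}\log n$ |
| $k^2\le p^{1-\eta}$, $\sigma$ known | $(k\log p)^2/(mn)$ | $k\log p\ll (n\log n)^{1/2}$ |

In the dimensions allowed by [28], $\psi\to0$ when $\sigma$ is known. There we obtain finite-sample validity, a number of tolerated outliers proportional to $n$, and the sharp magnitude. In larger dimensions, isolated outliers are polynomially harder to identify than numerous ones. Theorems 3.1, 3.2 and 4.2 hold for every design.

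Below, $\|\cdot\|$ is the Euclidean or operator norm, $X_R$ collects the rows in $R$, and $d_R$ is the restriction of $d$ to $R$, padded with zeros when needed. We write $\bar\Phi$ for the standard normal tail, and
$$\ell(j)=j\log(en/j),\qquad D=k\log(ep/k).$$
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $q,\pi$, and on $\kappa,\eta$ where these appear.

## 3. Finite-sample FDR control and upper bounds

Our procedures fit least squares after deleting some observations. They then bound, from the data, the error of this fit on a list of suspects, and raise the Benjamini–Hochberg thresholds accordingly. The bound uses the residual sum of squares, as do the confidence balls of [3, 20, 24]. It holds for all lists at once, in the spirit of [15].

The design enters through one quantity. For $R\subset[n]$ and an integer $t\ge0$, let $\Gamma_t(R)$ be the smallest number such that
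$$\|d_R\|\le\Gamma_t(R)\,\|d_{W^c}\|\quad\text{for all } d=X\Delta,\ |\Delta|_0\le2k,\ |W|\le t,$$
with $\Gamma_t(R)=\infty$ if there is none. For $k=p$, put $h_i(t)=\Gamma_t(\{i\})^2$. Then $h_i(0)$ is the usual leverage, and $h_i(t)$ is the largest leverage of $x_i$ relative to the design with at most $t$ rows deleted.

Set
$$\alpha=\frac{q\wedge(1-\pi)}8,\qquad \zeta=\log\frac7\alpha,\qquad \lambda_r=\bar\Phi^{-1}\Big(\frac{\alpha^2r}{2n}\Big).$$
If $k=p$, let $P_0$ be the orthogonal projector onto $\operatorname{col}(X)^\perp$ and $D_0=0$. If $k<p$, let $P_0=I_n$ and $D_0=D$. Put $N=\operatorname{tr}P_0$.

A *candidate* is a triple $(K,S,R)$ with $K\subset[p]$, $|K|=k$, and $S,R\subset[n]$, $1\le|R|\le|S|\le s$. Let $\hat\beta$ be the minimum-norm least-squares fit that uses the columns in $K$ and the rows outside $S$. Let $P$ be the orthogonal projector for which $Py$ is the vector of residuals of this fit, with zeros on $S$. Define
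$$L=D_0+4\ell(|S|)+\zeta,\qquad \rho^2=2\big(\|Py\|^2-N\sigma^2\big)_++\sigma^2\big(24L+4\sqrt{n\zeta}\big).$$
The candidate is *accepted* if
$$\min_{i\in R}|y_i-x_i^\top\hat\beta|>\sigma\lambda_{|R|}+B/\alpha .\tag{3.1}$$
The output is a largest set $R$ among accepted candidates, or $\emptyset$ if there is none. The three procedures differ in the allowance $B$. None of them uses $m$.

**Procedure 1.** Take $B=2\,\Gamma_{s+|S|}(R)\,\rho/\sqrt{|R|}$.

**Procedure 2** (for $k=p$). For $u\in\{\pm1\}^R$, fix a minimizer $g_u$ of $\|g\|_\infty$ subject to $g_S=0$ and $X^\top g=X_R^\top u$. These weights are Kashin representations [21]. With $G=1+\Gamma_{s+|S|}([n])$, take
$$B=\frac1{|R|}\max_u\Big\{|\langle g_u,Py\rangle|+\|g_u\|_\infty\big(\sigma\sqrt{2nL}+G\sqrt s\,\rho\big)\Big\}.$$
Set $B=\infty$ if $G=\infty$ or some $g_u$ does not exist.

**Procedure 3** (for $k=p$ and unknown $\sigma$). Run Procedure 2 on the candidates with $|S|\le n^{1/5}$, replacing $\sigma^2$ and $\rho^2$ by
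$$\hat\sigma^2=\frac{\|Py\|^2}{N-n^{2/3}},\qquad \rho^2=C_\star\sqrt s\,\big(\mathcal K_++\hat\sigma^4\sqrt n\big)^{1/2}.$$
Here $\mathcal K=\|TPy\|_4^4-3\|TPy\|^4/n$, $T=\operatorname{diag}((P_0)_{jj}^{-1/2})$, and $C_\star$ is a large constant depending on $\alpha$.

**Theorem 3.1.** *For every design, Procedures 1 and 2 satisfy $\mathbb P(\mathrm{FDP}>2\alpha)\le2\alpha$ on $\Theta(k,s)$, so they are valid. This remains true if $B$ is increased, or if the search is restricted to any data-dependent family of candidates.*

**Theorem 3.2.** *For every design and every parameter in $\Theta(k,s)$ with $|S^\star|=m\ge1$, Procedure 1 has $\Pi\ge\pi$ as soon as*
$$\min_{i\in S^\star}\frac{|\mu_i^\star|}\sigma\ge\sqrt{2\log\frac nm}+C+C\,\Gamma_{s+m}(S^\star)\sqrt{\frac{\sqrt n+D_0+\ell(m)}m}.$$

Explicit rates follow from an incoherence condition between $X$ and $I_n$.

**Condition 3.3.** For some $\kappa\ge1$, all $d=X\Delta$ with $|\Delta|_0\le3k$ and all nonempty $U\subset[n]$ satisfy
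$$\|d_U\|^2\le\kappa\,\frac{D+\ell(|U|)}n\,\|d\|^2 .$$

By Lemma B.1, a standard Gaussian design with $D\le cn$ satisfies this condition with an absolute $\kappa$ and with probability tending to one. For $k=p$ only the column space matters, so the rows may have any invertible covariance.

**Theorem 3.4.** *There are constants $c_0,n_0>0$ with the following property. Assume Condition 3.3 and*
$$n\ge n_0,\qquad D\le c_0n,\qquad 1\le m\le s\le c_0n.\tag{3.2}$$
*Then Procedure 3 is valid for all $\sigma>0$. Moreover, with $\gamma=(D+\ell(m))/n$, we have $\Pi\ge\pi$ whenever $|S^\star|=m$ and*
$$\min_{i\in S^\star}\frac{|\mu_i^\star|}\sigma\ge\sqrt{2\log\frac nm}+C\Big(1+\sqrt{\gamma\log\frac{en}m}+\sqrt\psi\Big),\tag{3.3}$$
*where*

1. *$\psi=D(\sqrt n+D_0)/(mn)$ for Procedure 1;*
2. *$\psi=ps/(mn^{3/2})$ for Procedure 2;*
3. *$\psi=ps^{3/2}/(mn^{7/4})$ for Procedure 3, provided $m\le n^{1/5}$.*

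The exhaustive search in Procedure 1 can be replaced by iterative hard thresholding [5, 6].

**Proposition 3.5.** *Assume (3.2) and the conclusions of Lemma B.1. A version of Procedure 1 is valid, satisfies item 1 of Theorem 3.4, and uses a number of arithmetic operations polynomial in $n$, $p$ and $\log(2+\|y\|/\sigma)$.*

These results are proved in Appendix C.

## 4. Lower bounds and the detection boundary

The first lemma says how large a change in the regression function can be concealed by a given number of mean shifts. It uses moment matching, as [29] does for a constant shift. Its point is that it applies to an arbitrary vector and an arbitrary budget.

**Lemma 4.1.** *Let $\theta\in(0,1)$, $t>0$, $d\in\mathbb R^{n'}$ with $n'\le n$, and $\varepsilon\sim\mathcal N(0,I_{n'})$.*

*(i) If $\|d\|_1\|d\|\le\theta^2t$, there is a random vector $\nu$, independent of $\varepsilon$, such that $\mathbb E|\nu|_0\le\theta t$ and the law of $d+\nu+\varepsilon$ is within total variation $\theta$ of $\mathcal N(0,I)$.*

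*(ii) There is $c_\theta>0$ such that, if $\sqrt n\le t\le n$ and $\|d\|^2\le c_\theta t^{3/2}n^{-3/4}$, the same holds with $\mathcal N(0,(1+\tau^2)I)$ for some $\tau^2\le\theta n^{-1/4}$.*

Thus $s$ shifts conceal any vector of squared norm $cs/\sqrt n$. A vector of the column space can put a fraction of order $p/n$ of its squared norm on $m$ observations. Concealing it on the other observations makes these $m$ sound ones look like outliers.

**Theorem 4.2.** *The following hold for every design.*

*(a) If $k=p$, then $M_{\{i\}}^2\ge c\,h_i(t)\,(s-t)/\sqrt n$ for all $i$ and all $0\le t<s$.*

*(b) If $k=p=\operatorname{rank}X$ and $m\le p$, then $M_m^2\ge c\,(p-m+1)\,s/(mn^{3/2})$.*

*(c) If in addition $m\le\sqrt n\le s$, then $\bar M_m^2\ge c\,(p-m+1)\,s^{3/2}/(mn^{7/4})$.*

*(d) For every $k$ and $\delta\in(0,1)$, we have $\bar M_m\ge M_m\ge(1-\delta)\sqrt{2\log(n/m)}$ once $n/m$ exceeds a constant depending on $\delta,q,\pi$.*

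Part (d) is the classical bound [1, 2], included for completeness. Part (a) and Theorem 3.2 describe a single outlier in an arbitrary design. If $k=p$ and $s-t\ge\delta n$, then
$$c\,\delta\sqrt n\;h_i(t)\ \le\ M_{\{i\}}^2\ \le\ C\big(\log(en)+\sqrt n\;h_i(s+1)\big).$$
Leverage therefore starts to matter at the scale $n^{-1/2}\log n$.

In sparse regression, the coefficients themselves can do the concealing.

**Theorem 4.3.** *Let $X$ have i.i.d. $\mathcal N(0,1)$ entries, assume (3.2), and fix $\eta\in(0,1)$. Each of the following holds with probability tending to one as $n,p\to\infty$.*

*(a) If $k^2\le p^{1-\eta}$, then $M_m\ge\eta\,k\log p/(2\sqrt{mn})$.*

*(b) For every $k$, $M_1^2\ge cDs/n^{3/2}$.*

Part (a) uses a sparse mixture of the type in [18], and is related to the difficulty of inference on dense linear functionals [9, 30]. Here the prior must also be aligned with the rows of the suspects.

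We can now state the main result.

**Theorem 4.4.** *Assume (3.2).*

*(i) If $k=p=\operatorname{rank}X$ and Condition 3.3 holds, then*
$$M_m^2\asymp\log\frac nm+\frac{ps}{m\,n^{3/2}}.$$

*(ii) If in addition $m\le n^{1/5}$, then*
$$\bar M_m^2\asymp\log\frac nm+\frac{p\,s^{3/2}}{m\,n^{7/4}}.$$

*(iii) If $X$ has i.i.d. $\mathcal N(0,1)$ entries, $p\ge2$ and $k^2\le p^{1-\eta}$, then with probability tending to one as $n\to\infty$,*
$$M_m^2\asymp\log\frac nm+\frac{(k\log p)^2}{mn}.$$

*In each case, if $D+m=o(n)$ and the second term is $o(\log(n/m))$, the boundary equals $(1+o(1))\sqrt{2\log(n/m)}$.*

For Gaussian designs, Proposition 3.5 attains (iii) in polynomial time, and also (i) when $s\asymp n$. The proofs are in Appendix D.

## 5. Conclusion

Uniform FDR control costs nothing to first order in low dimension, or when the outliers are numerous. Otherwise swamping imposes a price that no procedure avoids. For few outliers and $s\asymp n$, the condition $k\log(ep/k)\ll\sqrt n$ of [28] is necessary, up to a logarithm, for detection at magnitude $\sigma\sqrt{\log n}$. When $k=p$, not knowing $\sigma$ lowers this barrier to $n^{1/4}$.

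The least favorable parameters depend on $X$, as the fixed-design formulation allows. As in [28], power is assessed when all the outliers present are large. Our constants are conservative, and we make no claim about numerical performance. We have not determined the rate for sparsities between $\sqrt p$ and $p$, or for unknown $\sigma$ when $m>n^{1/5}$ or $k<p$. We also do not give efficient versions of Procedures 2 and 3.

## Appendix A: Technical inequalities

We use the following standard facts.

**(A1)** If $Z\sim\mathcal N(0,1)$, then $\mathbb P(|Z|>t)\le e^{-t^2/2}$. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ [8].

**(A2)** Each of the events $\chi^2_r>r+2\sqrt{rt}+2t$ and $\chi^2_r<r-2\sqrt{rt}$ has probability at most $e^{-t}$ [19].

**(A3)** The empirical distribution function $\hat F$ of i.i.d. uniform variables satisfies $\mathbb P(\sup_{0<t\le1}\hat F(t)/t>1/\alpha)\le\alpha$ [12].

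**(A4)** The expectation of a convex function of a sample sum is no larger without replacement than with replacement [17].

## Appendix B: Results related to Gaussian matrices

For an $a\times b$ standard Gaussian matrix, the largest singular value exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$. If $a\ge b$, the smallest is below $\sqrt a-\sqrt b-t$ with probability at most $e^{-t^2/2}$ [13].

**Lemma B.1.** *There are absolute constants $c,\kappa$ such that, if $X$ has i.i.d. $\mathcal N(0,1)$ entries and $D\le cn$, then with probability tending to one as $n\to\infty$, Condition 3.3 holds and*
$$0.95\sqrt n\,\|\Delta\|\le\|X\Delta\|\le1.05\sqrt n\,\|\Delta\|\quad\text{whenever }|\Delta|_0\le3k.\tag{B.1}$$

*Proof.* There are at most $\binom pk^3\le e^{3D}$ sets of $3k\wedge p$ columns. For $c$ small, (B.1) follows from a union bound with $t=\sqrt n/40$.

For each such set of columns and each set $U$ of $j$ rows, take $t^2/2=3D+3\ell(j)$. The total failure probability is at most $\sum_je^{-2\ell(j)}\le n(en)^{-2}$. Outside that event, $\|(X\Delta)_U\|^2\le C(D+\ell(|U|))\|\Delta\|^2$. Together with (B.1), this gives Condition 3.3. ∎

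## Appendix C: Proofs of Section 3

By scaling, we take $\sigma=1$.

### C.1. Proof of Theorem 3.1

Let $f=X\beta^\star+\mu^\star$. For a given candidate, let $\hat\beta(z)$ be the fit to a response $z$, which is linear in $z$. Put
$$v=Pf,\qquad Az=X_R\hat\beta(z),\qquad b=X_R(\hat\beta-\beta^\star).$$
Let $\Omega$ be the event that the following hold for all candidates and all $u\in\{\pm1\}^R$:

- (E1) $\#\{i:|\varepsilon_i|\ge\lambda_r\}\le\alpha r$ for all $r\le n$;
- (E2) $\big|\|P_0\varepsilon\|^2-N\big|\le2\sqrt{n\zeta}+2\zeta$;
- (E3) $\|(P_0-P)\varepsilon\|^2\le5L$;
- (E4) $|\langle g,\varepsilon\rangle|\le\|g\|\sqrt{2L}$ for $g=v$, $A^\top u$, $g_u$ and $Pg_u$, when defined.

The vectors in (E4) are deterministic, and $P_0-P$ is a projector of rank at most $D_0+|S|\le L$. There are at most $e^{D_0+3\ell(j)}$ choices of $(K,S,R,u)$ with $|S|=j$. The sum of $e^{-L}$ over all choices is therefore at most $e^{-\zeta}\sum_je^{-j}\le e^{-\zeta}$. By (A1)–(A3),
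$$\mathbb P(\Omega^c)\le\alpha+7e^{-\zeta}=2\alpha.$$
We work on $\Omega$.

*The radius $\rho$.* We have
$$\|Py\|^2-N=\|v\|^2+2\langle v,\varepsilon\rangle+\big(\|P_0\varepsilon\|^2-N\big)-\|(P_0-P)\varepsilon\|^2$$
and $2|\langle v,\varepsilon\rangle|\le\frac12\|v\|^2+4L$. Hence
$$\big|\|Py\|^2-N-\|v\|^2\big|\le\tfrac12\|v\|^2+12L+2\sqrt{n\zeta},\tag{C.1}$$
which gives
$$\|v\|^2\le\rho^2\lesssim\|v\|^2+L+\sqrt n.\tag{C.2}$$

*The allowance $B$.* We claim that
$$\|b\|_1\le|R|\,B.\tag{C.3}$$
We may assume $B<\infty$. Let $d=X(\hat\beta(f)-\beta^\star)$. Outside $S$ we have $v=\mu^\star-d$. So $\|d_{W^c}\|\le\|v\|\le\rho$ for $W=S\cup S^\star$, and $|W|\le s+|S|$.

For Procedure 1, write $\Gamma=\Gamma_{s+|S|}(R)$. Then $\|d_R\|\le\Gamma\rho$, and $\|Az\|\le\Gamma\|(X\hat\beta(z))_{S^c}\|\le\Gamma\|z\|$ for all $z$. Since $b=d_R+A\varepsilon$, (E4) gives
$$\|b\|_1=\max_u\langle u,b\rangle\le\sqrt{|R|}\,\Gamma\,(\rho+\sqrt{2L})\le|R|B.$$

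For Procedure 2, the constraints on $g_u$ give
$$\langle u,b\rangle=\langle g_u,X(\hat\beta-\beta^\star)\rangle=\langle g_u,\mu^\star_{S^c}+\varepsilon-Py\rangle.$$
Moreover $\|\mu^\star_{S^c}\|_1\le\sqrt s\,(\|v\|+\|d\|)\le G\sqrt s\,\rho$, and $|\langle g_u,\varepsilon\rangle|\le\|g_u\|_\infty\sqrt{2nL}$. This proves (C.3).

*Conclusion.* Consider an accepted candidate and $i\in R\setminus S^\star$. The residual of $i$ is $\varepsilon_i-b_i$, so $|\varepsilon_i|\ge\lambda_{|R|}$ or $|b_i|>B/\alpha$. By (E1) and (C.3), each possibility occurs for at most $\alpha|R|$ indices. Thus every accepted candidate has $\mathrm{FDP}\le2\alpha$ on $\Omega$, and $\mathrm{FDR}\le4\alpha\le q$. ∎

### C.2. Proof of Theorem 3.2

**Lemma C.1.** *Let $|S^\star|=m$ and let $\bar B$ be a number. Suppose that, with probability at least $1-3\alpha$:*

- *(C.3) holds for all candidates, and all accepted candidates have $\mathrm{FDP}\le2\alpha$;*
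- *there is a pair $(K,S)$ with $|S|=m$ such that, for all $R\subset S^\star$ with $|R|\ge m/2$, we have $B\le\bar B$ and the threshold in (3.1) is at most $\lambda_{|R|}+1+\bar B/\alpha$.*

*Then $\Pi\ge\pi$ provided $\min_{S^\star}|\mu^\star_i|\ge\sqrt{2\log(n/m)}+C(1+\bar B)$.*

*Proof.* By Markov's inequality, with probability at least $1-\alpha$, at most $\alpha m$ indices of $S^\star$ have $|\varepsilon_i|>1/\alpha$. By (C.3) for $(K,S,S^\star)$, at most $\alpha m$ have $|b_i|>\bar B/\alpha$.

The remaining indices of $S^\star$ form a set $R$ with $|R|\ge(1-2\alpha)m\ge m/2$. Their residuals are at least $\min_{S^\star}|\mu_i^\star|-(1+\bar B)/\alpha$ in absolute value. By (A1), $\lambda_{|R|}\le\sqrt{2\log(n/m)}+C$. So $(K,S,R)$ is accepted.

The output therefore has at least $(1-2\alpha)m$ elements and contains at least $(1-2\alpha)^2m$ outliers. Hence $\Pi\ge(1-4\alpha)(1-2\alpha)^2\ge1-8\alpha\ge\pi$. ∎

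Call $(K,S)$ an *oracle pair* if $K\supset\operatorname{supp}\beta^\star$ and $S=S^\star$. Then $v=0$, and (C.2) gives $\rho^2\lesssim\sqrt n+D_0+\ell(m)$. Since $\Gamma_t(R)$ increases with $R$, Theorem 3.2 follows from Lemma C.1. ∎

### C.3. Proof of Theorem 3.4

Choose $\epsilon_1\in(0,1)$ with $\kappa\epsilon_1(1+\log(e/\epsilon_1))\le1/100$. Put $t_1=\lfloor\epsilon_1n\rfloor$ and take $c_0\le\epsilon_1/4$, so that $3s\le t_1$ and $c_0\le1/200$. For $d$ as in Condition 3.3 and $|U|,t\le t_1$, we then have
$$\|d_U\|\le\frac{\|d\|}{10},\qquad \Gamma_t([n])\le2,\qquad \Gamma_t(R)^2\le2\kappa\,\frac{D+\ell(|R|)}n.\tag{C.4}$$
By Lemma C.1, for the power it suffices to show that $\bar B^2\lesssim1+\gamma\log(en/m)+\psi$ at an oracle pair.

**Procedure 1.** By (C.4),
$$\bar B^2\lesssim\frac{\gamma\,(\sqrt n+D_0+\ell(m))}m=\gamma\log\frac{en}m+\psi+\frac{\sqrt n+D_0}n\log\frac{en}m.$$
The last term is at most $C+\gamma\log(en/m)$.

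**Procedure 2.** By linear programming duality,
$$\|g_u\|_\infty=\sup\{\langle u,d_R\rangle:d\in\operatorname{col}X,\ \|d_{S^c}\|_1\le1\},$$
and $g_u$ exists when this supremum is finite. For such a $d$, let $W$ consist of $S$ and the $t_1-m$ largest coordinates of $|d|$ outside $S$. Then
$$\|d_{W^c}\|^2\le\|d_{W^c}\|_\infty\|d_{S^c}\|_1\le1/(t_1-m)\lesssim1/n.$$
So (C.4) gives $\|g_u\|_\infty^2\lesssim|R|\gamma/n$. At an oracle pair $Py=P\varepsilon$, and (E4) gives $|\langle g_u,Py\rangle|\le\|g_u\|_\infty\sqrt{2nL}$. For $|R|\ge m/2$ we obtain
$$B^2\lesssim\frac\gamma m\Big(\ell(m)+\frac sn\,\rho^2\Big).\tag{C.5}$$
Inserting $\rho^2\lesssim\sqrt n+\ell(m)$ and $\gamma=(p+\ell(m))/n$ gives the claim.

**Procedure 3.** Here $N\ge n/2$ and $L\lesssim n^{1/5}\log n$. For large $n$, (C.1) shows that on $\Omega$ we have $\hat\sigma\ge1$ for all candidates, and $\hat\sigma^2\le1+Cn^{-1/3}$ at an oracle pair. We show below that, outside a further event of probability $\alpha$,
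$$\|v\|\le\rho\ \text{ for all candidates},\qquad \rho^2\lesssim\sqrt s\,n^{1/4}\ \text{ at an oracle pair}.\tag{C.6}$$
Given (C.6), the argument of Section C.1 for Procedure 2 applies unchanged and gives $\mathrm{FDR}\le5\alpha\le q$. At an oracle pair, $\hat\sigma\lambda_r\le\lambda_r+1$, and (C.5) gives the required bound on $\bar B$.

*Step 1: the non-noise part of the residual is concentrated on few coordinates.* By (C.4), $(P_0)_{jj}\ge0.99$. So $z=TP_0\varepsilon$ has $\mathcal N(0,1)$ coordinates and a covariance $\Sigma$ with $\|\Sigma\|\le2$.

Let $\mathbb R^S$ denote the vectors supported on $S$. The range of $P_0-P$ is $P_0\mathbb R^S$. Therefore
$$TPy=z+w,\qquad w=TP_0\omega,\qquad \omega\in\mu^\star+\mathbb R^S,$$
and $\|v\|=\|P\omega\|\le\|w\|$.

The vector $\omega$ is supported on $U=S\cup S^\star$, and $|U|\le2s$. By (C.4), $\|P_0\omega\|^2\ge0.99\|\omega\|^2$. Also $\|P_0\omega\|^2=\langle\omega,(P_0\omega)_U\rangle$. Hence $\|P_0\omega\|^2\le\|(P_0\omega)_U\|^2/0.99$, and
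$$\|v\|^2\le\|w\|^2\le0.99^{-2}\|w_U\|^2\le2\sqrt s\,\|w\|_4^2.\tag{C.7}$$

*Step 2: expansion of $\mathcal K$.* Let $H_b$ be the monic Hermite polynomials, and $\xi=\sum_jH_2(z_j+w_j)$. Then $\mathcal K=\sum_jH_4(z_j+w_j)-3\xi^2/n$, where
$$\sum_jH_4(z_j+w_j)=\sum_{a=0}^4\binom4a\sum_jw_j^aH_{4-a}(z_j),\qquad \xi=\sum_jH_2(z_j)+2\langle w,z\rangle+\|w\|^2.$$
For $b=2,4$, the sum $\sum_jH_b(z_j)$ is centered, with variance $b!\sum_{i,j}\Sigma_{ij}^b\le48n$. Both sums are at most $C\sqrt n$ in absolute value with probability at least $1-\alpha/2$.

*Step 3: the cross terms.* These are $\sum_jw_j^aH_b(z_j)$ with $(a,b)=(1,1),(1,3),(2,2),(3,1)$. Clip each $z_j$ at $\pm2\sqrt{\log n}$ to obtain $\bar z$. Then $\bar z=z$ with probability at least $1-1/n$.

For fixed $g$ and $1\le b\le3$, the sum $\sum_jg_jH_b(\bar z_j)$ is a $C\|g\|\log n$-Lipschitz function of $\varepsilon$. Its mean is zero for odd $b$. For $b=2$ its mean is at most $\|g\|$ in absolute value, since $|\mathbb EH_2(\bar z_j)|\le\sqrt3/n$. By (A1), the sum exceeds $2n^{1/8}\|g\|$ in absolute value with probability at most $2\exp(-cn^{1/4}/\log^2n)$.

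The vector $w$ lies in the deterministic space $TP_0(\mathbb R\mu^\star+\mathbb R^S)$, of dimension at most $|S|+1$. Take a $1/6$-net, in $\ell_4$ norm, of the $\ell_4$ unit sphere of this space, with at most $13^{|S|+1}$ points. Apply the preceding bound to each coordinatewise product $g$ of $a$ net points. We have $\|g\|\le n^{1/4}$ if $a=1$, and $\|g\|\le1$ if $a\ge2$. Over all $S$ there are at most $\exp(Cn^{1/5}\log n)$ such products.

For $a\le3$, the norm of an $a$-linear form is at most twice its largest absolute value on the net. Thus, for large $n$, with probability at least $1-\alpha/2$ and simultaneously for all $S$, each cross term is at most
$$4n^{3/8}\|w\|_4\quad(a=1),\qquad 4n^{1/8}\|w\|_4^a\quad(a=2,3)$$
in absolute value.

*Step 4: conclusion.* By (C.7) and Steps 2 and 3,
$$3\xi^2/n\le C\big(1+n^{-1/4}\|w\|_4^2\big)+36(s/n)\|w\|_4^4.$$
Since $s/n\le1/200$, Young's inequality gives
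$$\big|\mathcal K-\|w\|_4^4\big|\le\tfrac12\|w\|_4^4+C\sqrt n.$$
With (C.7) and $\hat\sigma\ge1$, this proves $\|v\|\le\rho$ when $C_\star$ is large.

At an oracle pair, $P_0\omega=-(P_0-P)\varepsilon$. So (E3) gives $\|w\|_4^4\le\|w\|^4\lesssim L^2\lesssim\sqrt n$. Then $\mathcal K_+\lesssim\sqrt n$, which completes (C.6). ∎

### C.4. Proof of Proposition 3.5

If $k=p$, let $Z=P_0$ and $\vartheta=\mu^\star$. Otherwise let $Z=[X/\sqrt n,\ I_n]$ and $\vartheta=(\sqrt n\beta^\star,\mu^\star)$. In both cases $P_0y=Z\vartheta+P_0\varepsilon$.

For each $j\le s$, start from $\vartheta_0=0$ and perform $\lceil\log_2(n+\|y\|)\rceil$ steps of
$$\vartheta_{l+1}=\mathcal H\big(\vartheta_l+Z^\top(P_0y-Z\vartheta_l)\big).$$
Here $\mathcal H$ keeps the $j$ largest intercepts in absolute value and, if $k<p$, the $k$ largest coefficients. Let $(K,S)$ be the final support, completed to sizes $(k,j)$. Examine only the sets $R$ formed by the $r\le j$ largest values of $|y_i-x_i^\top\hat\beta|$, and replace $\Gamma$ by its bound in (C.4). The running time is as claimed, and validity follows from Theorem 3.1.

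For the power, take $j=m$ and work on $\Omega$. By (B.1) and (C.4), the columns $Z_V$ of $Z$ indexed by any union $V$ of three such supports satisfy $\|Z_V^\top Z_V-I\|\le1/4$. Let $V$ be the union of the supports of $\vartheta$ and $\vartheta_{l+1}$. Since $\mathcal H$ is a best approximation,
$$\|\vartheta_{l+1}-\vartheta\|\le2\big\|\big((I-Z^\top Z)(\vartheta_l-\vartheta)+Z^\top P_0\varepsilon\big)_V\big\|\le\tfrac12\|\vartheta_l-\vartheta\|+C\sqrt L.$$
The noise bound follows from (E3), because the columns of $Z$ indexed by one support lie in the range of the corresponding $P_0-P$.

By (E2), $\|\vartheta\|\lesssim\|y\|+\sqrt n$, so the last iterate is within $C\sqrt L$ of $\vartheta$. Then $\|v\|=\|PZ(\vartheta-\vartheta_l)\|\lesssim\sqrt L$, and (C.2) gives the same bound on $\rho$ as at an oracle pair. The proof of Lemma C.1 produces a set $R$ satisfying (3.1). The threshold now depends on $R$ only through $|R|$, so the examined set of that size is accepted too. ∎

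## Appendix D: Proofs of Section 4

### D.1. Proof of Lemma 4.1

We construct independent variables $\xi_j=d_j+\nu_j$, and use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

*(i)* If $\|d\|\le\theta$, take $\nu=0$. Otherwise let $a=\theta/\|d\|<1$. If $|d_j|>a$, set $\xi_j=0$. If $|d_j|\le a$, set
$$\xi_j=\begin{cases}d_j&\text{with probability }a/(a+|d_j|),\\-a\operatorname{sign}(d_j)&\text{otherwise.}\end{cases}$$
In both cases $\mathbb P(\nu_j\ne0)\le|d_j|/a$, so $\mathbb E|\nu|_0\le\|d\|_1\|d\|/\theta\le\theta t$.

Also $|\xi_j|\le1$, $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2\le a|d_j|$. Let $\xi'$ be an independent copy of $\xi$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$1+\chi^2=\prod_j\mathbb Ee^{\xi_j\xi_j'}\le\prod_j(1+a^2d_j^2)\le e^{\theta^2}\le1+2\theta^2.$$

*(ii)* Let $\epsilon=\theta t/(2n)$, $\tau^2=c_1\sqrt\epsilon\,n^{-1/4}$ and $a^2=\tau^2/\epsilon$. Since $t\ge\sqrt n$, a small $c_1=c_1(\theta)$ ensures $\tau\le a\le1/2$ and $\tau^2\le\theta n^{-1/4}$.

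Put $\delta_j=d_j/\tau$ and $\omega_j=1\wedge(\epsilon+4\delta_j^2)$. Let $\xi_j=d_j$ with probability $1-\omega_j$, and $\xi_j=\tau V_j/\sqrt{\omega_j}$ otherwise, where $V_j$ takes two values and
$$\mathbb EV_j=-\frac{(1-\omega_j)\delta_j}{\sqrt{\omega_j}},\qquad \mathbb EV_j^2=1-(1-\omega_j)\delta_j^2,\qquad \mathbb EV_j^3=-(1-\omega_j)\delta_j^3\sqrt{\omega_j}.$$
If $\omega_j<1$ then $|\delta_j|\le\sqrt{\omega_j}/2$. So the three moments lie in $[-1,1]$ and the variance is at least $1/2$. Such a $V_j$ exists and is bounded by an absolute constant. Indeed, the standardized two-point law with third moment $e$ is supported on the roots of $x^2-ex-1$.

The first three moments of $\xi_j$ are $0,\tau^2,0$, and $|\xi_j|\le Ca$. Let $f_j$, $f_0$ and $\phi$ be the densities of $\xi_j+\varepsilon_j$, $\mathcal N(0,1+\tau^2)$ and $Z\sim\mathcal N(0,1)$. Since $f_0\ge\phi/\sqrt2$, the Hermite expansion gives
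$$\chi^2(f_j,f_0)\le\sqrt2\sum_{l\ge4}\frac{\big(\mathbb E\xi_j^l-\mathbb E(\tau Z)^l\big)^2}{l!}\le3\sum_{l\ge4}\Big(\frac{\tau^4(Ca)^{2l-4}}{l!}+\tau^{2l}\Big)\le C'\tau^4a^4=\frac{C'c_1^4}n,$$
with $C'$ absolute. For small $c_1$, the product laws are therefore within total variation $\theta$. Finally, $\mathbb E|\nu|_0\le n\epsilon+4\|d\|^2/\tau^2\le\theta t$ when $c_\theta$ is small. ∎

### D.2. Proof of Theorem 4.2

From now on, $\theta=(\pi-2q)/4$.

**Lemma D.1.** *Let $d=X\Delta$ with $|\Delta|_0\le k$. Let $S,W$ be disjoint, with $1\le|S|\le s$, $|W|<s$ and $d_i\ne0$ on $S$. Put $U=(S\cup W)^c$.*

*(i) If $\sqrt n\,\|d_U\|^2\le\theta^2(s-|W|)$, no valid procedure has $\Pi\ge\pi$ at $(\beta^\star,\mu^\star)=(0,d_S)$ and $\sigma=1$.*

*(ii) Suppose $W=\emptyset$, $|S|\le\sqrt n\le s$ and $\|d\|^2\le c_\theta s^{3/2}n^{-3/4}$. Then, for some $\sigma^2\in[1,2]$, no procedure valid at all noise levels has $\Pi\ge\pi$ at $(0,d_S)$.*

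*Proof.* Apply Lemma 4.1 to $d_U$ with $t=s-|W|$, using $\|d_U\|_1\le\sqrt n\|d_U\|$ in case (i). Let $\mathbb Q_1$ be the law of $y$ at $(0,d_S)$, with $\sigma^2=1$ in case (i) and $\sigma^2=1+\tau^2$ in case (ii).

Let $\mathbb Q_0$ be the mixture in which $\sigma=1$, $\beta^\star=\Delta$, and $\mu^\star$ equals $0$ on $S$, $-d$ on $W$ and $\nu$ on $U$. Then $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le2\theta$. Indeed, the coordinates in $U$ contribute at most $\theta$. The others have the same law in case (i), and contribute at most $\sqrt{|S|}\,\tau^2\le\theta$ in case (ii), by Pinsker's inequality.

Under $\mathbb Q_0$, no element of $S$ is an outlier, and $|\mu^\star|_0\le s$ with probability at least $1-\theta$. Validity gives
$$\mathbb E_{\mathbb Q_0}\frac{|\hat R\cap S|}{|\hat R|\vee1}\le q+\theta,\qquad \mathbb E_{\mathbb Q_1}\frac{|\hat R\setminus S|}{|\hat R|\vee1}\le q.$$
The two ratios add up to $\mathbf 1\{\hat R\ne\emptyset\}$. Hence $\mathbb Q_1(\hat R\ne\emptyset)\le2q+3\theta<\pi$. ∎

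*(a)* Take $d\in\operatorname{col}X$ with $d_i\neq0$, and $W$ with $|W|\le t$. Rescale $d$ so that $\|d_{W^c}\|^2=\theta^2(s-t)/\sqrt n$. If $d_{W^c}=0$, any scaling is allowed. Lemma D.1(i), applied to $\{i\}$ and $W\setminus\{i\}$, gives $M_{\{i\}}\ge|d_i|$. Take the supremum over $d$ and $W$.

*(b), (c)* We construct $d\in\operatorname{col}X$ and a set $S$ of size $m$ with
$$\min_{i\in S}|d_i|\ge1,\qquad \|d\|^2\le\frac{mn}{p-m+1}.$$
Start from $E_0=\operatorname{col}X$. The projector onto $E_{j-1}$ has trace $p-j+1$, so it has a diagonal entry at least $(p-j+1)/n$, at some index $i_j$. Let $g_j$ be the corresponding column, scaled so that $(g_j)_{i_j}=1$. Then $\|g_j\|^2\le n/(p-j+1)$. Put $E_j=\{g\in E_{j-1}:g_{i_j}=0\}$.

The indices $i_j$ are distinct. Each $g_j$ is orthogonal to $E_j$ and vanishes at $i_1,\dots,i_{j-1}$. In $d=\sum_{j\le m}\pm g_j$, choose the signs successively so that $|d_{i_j}|\ge1$. Orthogonality gives the norm bound.

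Now rescale $d$ to have squared norm $\theta^2s/\sqrt n$ for (b), or $c_\theta s^{3/2}n^{-3/4}$ for (c). Apply Lemma D.1 with $S=\{i_1,\dots,i_m\}$ and $W=\emptyset$.

*(d)* Take $\beta^\star=0$, $\sigma=1$, and $m$ disjoint blocks of size $J=\lfloor n/m\rfloor$. In each block, place one shift $M=(1-\delta)\sqrt{2\log(n/m)}$ uniformly at random. Let $w_i$ be the posterior probability that $i\in S^\star$.

Within a block, $w_i$ increases with $y_i$, so it is at most the inverse of the rank of $y_i$ from the top. Given its noise $Z$, the outlier has rank $1+\mathrm{Bin}(J-1,\bar\Phi(M+Z))$. Therefore
$$\chi:=\frac1m\mathbb E\sum_iw_i^2=\frac1m\mathbb E\sum_{i\in S^\star}w_i\le\mathbb E\Big[1\wedge\frac1{J\bar\Phi(M+Z)}\Big].$$
By dominated convergence, the right side tends to $0$ as $n/m\to\infty$.

If $|\hat R|>2m$ then $\mathrm{FDP}\ge1/2$, so for a valid procedure this event has probability at most $2q$. Otherwise $\sum_{i\in\hat R}w_i\le(2m\sum_iw_i^2)^{1/2}$. The average power is thus at most $2q+\sqrt{2\chi}$, which is eventually below $\pi$. The inequality $\bar M_m\ge M_m$ is immediate from the definition. ∎

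### D.3. Proof of Theorem 4.3

*(a)* Take $\sigma=1$, and let $e$ be the unit vector with equal positive entries on $[m]$. Apply an orthogonal matrix with first row $e^\top$ to the data. Then $X$ becomes a first row $\bar x^\top$ above an independent standard Gaussian matrix $X'$, and $y$ becomes $(\bar y,y')$.

Put
$$t^2=\frac\eta2\log p,\qquad b^2=\frac{\eta\log p}{8n},\qquad J=\{j:t\le\bar x_j\le t+1/t\}.$$
Since $k\log p\le2D\le2n$, we have $kb^2\le1/4$. The count $|J|$ is binomial with mean at least $cp^{1-\eta/4}/t$. So $|J|\ge p^{1-\eta/2}$ with probability tending to one. We condition on such an $\bar x$.

Let $\beta=b\mathbf 1_K$, where $K$ is a uniform $k$-subset of $J$. Then $a:=\mathbb E\,\bar x^\top\beta\ge bkt$, and $\operatorname{Var}(\bar x^\top\beta)\le kb^2/t^2$ by (A4). Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws of $(X',y)$ under the random parameters $(\beta,0)$ and $(-\beta,2ae)$.

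Under either law, replacing the mean of $\bar y$ by $a$ costs at most $1/t$ in total variation. After this change, $\bar y\sim\mathcal N(a,1)$ is independent of $(X',y')$, and $y'=\pm X'\beta+\varepsilon'$.

Compare the law of $(X',y')$ with the reference law under which $y'\sim\mathcal N(0,(1+kb^2)I)$ is independent of $X'$. For one row, a Gaussian integral shows that the product of the likelihood ratios of $\beta$ and $\beta'$ has expectation
$$\Big(1-\frac{\langle\beta,\beta'\rangle}{1+kb^2}\Big)^{-1}\le e^{2b^2|K\cap K'|}.$$
For either sign, (A4) gives
$$1+\chi^2\le\mathbb Ee^{2nb^2|K\cap K'|}\le\Big(1+\frac{kp^{\eta/4}}{|J|}\Big)^k\le\exp(p^{-\eta/4}).$$
Hence $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\to0$. The two laws have the same $X'$-marginal. By Markov's inequality, with probability tending to one over $X$, the two conditional laws of $y$ are within total variation $\theta$.

Fix such an $X$. There is no outlier under the first mixture, so a valid procedure returns a nonempty set with probability at most $q$. Under the second mixture, its average power is then at most $q+\theta<\pi$. The $m$ shifts there have size $2a/\sqrt m\ge\eta k\log p/(2\sqrt{mn})$.

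*(b)* Let $k'=k\wedge\lfloor p/4\rfloor$, and define $t$ by $2\bar\Phi(t)=\sqrt{k'/p}$. Then $k't^2\ge cD$. The number of entries of $x_1$ exceeding $t$ in absolute value is binomial with mean $\sqrt{k'p}\ge2k'\vee\sqrt p$. It is at least $k'$ with probability tending to one.

Let $\Delta$ keep the $k'$ largest entries of $x_1$ in absolute value, and let $d=X\Delta$. Then $d_1=\|\Delta\|^2\ge cD$, and (B.1) gives $d_1^2/\|d\|^2\ge cD/n$. Rescale $d$ to have squared norm $\theta^2s/\sqrt n$, and apply Lemma D.1(i) with $S=\{1\}$ and $W=\emptyset$. ∎

### D.4. Proof of Theorem 4.4

The upper bounds follow from Theorem 3.4, using Procedures 2, 3 and 1 respectively. In case (iii), we use $D\asymp k\log p$ and $D\sqrt n\le n+D^2$.

For $c_0$ small, Theorem 4.2(d) gives the lower bound $c\log(n/m)$. It remains to treat the case where the second term exceeds $1$.

- In case (i), this forces $p>m\sqrt n\ge2m$, and Theorem 4.2(b) applies.
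- In case (ii), it forces $s>\sqrt n$ and $p>mn^{1/4}\ge2m$, and Theorem 4.2(c) applies.
- In case (iii), it forces $p\log p>\sqrt n$, so $p\to\infty$, and Theorem 4.3(a) applies.

Finally, $D+m=o(n)$ implies $\gamma\to0$ and $n/m\to\infty$. The last assertion follows from (3.3) and Theorem 4.2(d). ∎
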